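# A universal resampling fraction for bootstrap inference in monotone index model

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper derives the leading error of the bootstrap empirical likelihood test for monotone index models. We assume a strictly increasing link, a bounded and regular design, and a response that has all moments and depends on the covariates only through the index. Isotonic regression then shifts the normalized score by $n^{-1/6}b$ for an explicit vector $b$, and the recentered bootstrap reproduces only the fraction $2^{2/3}-1$ of this shift. If $b\ne0$, the test over-rejects by a term of exact order $n^{-1/3}$. Resampling $\rho n$ observations removes this term if and only if $\rho$ is the real root $0.2203\ldots$ of $9\rho^3+5\rho^2+3\rho=1$. The size error is then $O(n^{-1/2+\eta})$ for every $\eta>0$. These results concern resampling at the null value, and extend to a discretized estimator under further conditions. In certain nearly collinear designs, the usual bootstrap rejects a true null with probability tending to one, while the proposed one keeps its level.

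## 1. Introduction

The link function of a monotone index model can be estimated by isotonic regression, which needs no bandwidth. Balabdaoui, Groeneboom and Hendrickx (2019) used this fact to build a score equation with a $\sqrt n$-consistent root. Otsu, Takahata and Xu (2019) (hereafter OTX) based an empirical likelihood test on the same score. Their statistic is not asymptotically pivotal, so they calibrated it by the recentered bootstrap of Hjort, McKeague and van Keilegom (2009). They established first-order validity, building on Groeneboom and Hendrickx (2017).

The same bootstrap is inconsistent for cube root estimators, including the isotonic estimator itself. Its local limit contains two independent Brownian motions where there should be one (Abrevaya and Huang, 2005; Kosorok, 2008; Sen, Banerjee and Woodroofe, 2010). The usual remedies take resamples of size $o(n)$ or draw them from a fitted smooth or generative model (see Bickel, Götze and van Zwet, 1997; Tran, Ye, Ding and Han, 2026), and so require tuning. To first order, the score averages the failure away. We ask where the failure reappears, and whether it can be repaired without a tuning parameter.

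We answer both questions for a strictly increasing link, a bounded regular design, and a response that has all moments and is independent of the covariates given the index. The normalized score has a bias $n^{-1/6}b$. A bootstrap at the null value with resamples of size $\rho n$ reproduces this bias multiplied by

$$\kappa(\rho)=\sqrt\rho\,\{(1+1/\rho)^{2/3}-1\}.\tag{1}$$

We expand the sampling and bootstrap distributions of the statistic with remainder $n^{-1/2+\eta}$. The leading size error is proportional to $\{1-\kappa(\rho)^2\}n^{-1/3}$. When $b\neq0$, the ordinary bootstrap therefore leaves about 65% of the error of the asymptotic test, and exactly one fraction, $\rho_*\approx0.2203$, removes it. This fraction does not depend on the link, the design, the error law, the dimension or the level.

The validity results cited above are of first order, and we know of no earlier bootstrap refinement for a score with an isotonic plug-in. Several ideas have precedents. The bias is an integral of the gap between a cumulative sum diagram and its convex minorant. For unweighted data this gap was studied by Wang (1994), Durot and Tocquet (2003) and Kulikov and Lopuhaä (2008). Cattaneo and Jansson (2018) showed that the ordinary bootstrap does reproduce a bias caused by kernel first steps. Cavaliere, Gonçalves, Nielsen and Zanelli (2024) used prepivoting for biases that the bootstrap does not replicate. A universal sampling fraction appears in Wu (1990), where it matches the skewness of a mean under sampling without replacement.

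Section 2 states the expansions. Section 3 evaluates the constants and gives designs in which the fraction matters at first order. The appendix contains the proofs.

## 2. Main result

As in OTX, the model is

$$Y=\psi_0(X'\alpha_0)+\epsilon,\qquad E[\epsilon|X]=0,\tag{2}$$

with $X\in\mathbb R^d$, $d\ge2$ fixed, and $\|\alpha_0\|=1$. Let $\mathbb S(\beta)$, $\beta\in\mathbb R^{d-1}$, be a smooth local parameterization of the unit sphere with full-rank Jacobian $\mathbb J(\beta)$, and let $\alpha_0=\mathbb S(\beta_0)$. Write $\hat\psi_\beta$ for the isotonic regression of $Y_i$ on $X_i'\mathbb S(\beta)$, and set

$$\hat g_i(\beta)=\mathbb J(\beta)'X_i\{Y_i-\hat\psi_\beta(X_i'\mathbb S(\beta))\},\qquad M_n(\beta)=\frac1n\sum_i\hat g_i(\beta),\qquad \hat V(\beta)=\frac1n\sum_i\hat g_i(\beta)\hat g_i(\beta)'.$$

The empirical likelihood statistic, in dual form, is

$$\ell(\beta)=2\sup_\lambda\sum_i\log\{1+\lambda'\hat g_i(\beta)\}.$$

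It is convenient to measure the index on the scale of the response. Define

$$U=\psi_0(X'\alpha_0),\qquad W=\mathbb J(\beta_0)'X,\qquad m(u)=E[W|U=u],\qquad \xi=W-m(U),$$

$$\sigma^2(u)=E[\epsilon^2|U=u],\qquad \Sigma=E[\epsilon^2\xi\xi'],\qquad V=E[\epsilon^2WW'].$$

**Assumption.**

**A1:** *The observations are iid from (2), $X$ is bounded, and $Y$ is independent of $X$ given $X'\alpha_0$. For every $p$, $\sup_uE[|\epsilon|^p|U=u]<\infty$. The matrix $\Sigma$ is positive definite.*

**A2:** *$\psi_0$ is strictly increasing. $U$ takes values in a bounded interval $(u_0,u_1)$, on which it has a bounded positive density $f$. The function $m$ is Lipschitz. The functions $f$ and $\sigma^2$ are locally Lipschitz, with $|f'/f|+|(\sigma^2)'|\le C/\delta$ almost everywhere, where $\delta(u)=\min\{u-u_0,u_1-u\}$.*

The conditional independence in A1 holds for binary responses and for errors independent of $X$. It allows heteroskedasticity only through the index, and is stronger than what OTX assume. A2 excludes links with flat parts. It allows the density of the index to vanish at its endpoints, as it typically does when $X$ has convex support.

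For a two-sided standard Brownian motion $\mathbb B$ and $\tau\ge0$, let

$$\zeta_\tau=\inf_z\sup_t\{zt-t^2/2-\tau\mathbb B(t)\},\qquad c_0=E\zeta_1\in(0,\infty).$$

This is the gap at zero between $t^2/2+\tau\mathbb B(t)$ and its greatest convex minorant. Brownian scaling gives $E\zeta_\tau=c_0\tau^{4/3}$. The bias vector is

$$b=-c_0\int_{u_0}^{u_1}\{\sigma^4(u)f(u)\}^{1/3}\,dm(u).\tag{3}$$

Let $Z\sim N(0,\Sigma)$, and let $F$ be the distribution function of $Q=Z'V^{-1}Z$. Let $(\lambda_j,o_j)$ be the eigenvalues and orthonormal eigenvectors of $\Sigma^{1/2}V^{-1}\Sigma^{1/2}$. With $\chi^2_2$ independent of $Q$, put

$$H(x)=\frac12\sum_{j=1}^{d-1}(o_j'\Sigma^{-1/2}b)^2\,P\{Q\le x<Q+\lambda_j\chi^2_2\}.$$

If $b\ne0$, then $H(x)>0$ for all $x>0$.

**Theorem 1.** *Under Assumptions A1-A2, for every $\eta>0$,*

$$\sup_{x\geq0}\big|P\{\ell(\beta_0)\le x\}-F(x)+n^{-1/3}H(x)\big|=O(n^{-1/2+\eta}).$$

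**Remark 1.** The limit $F$ is that of OTX. (Their statement prints $V$ for $V^{-1}$, but their proof gives the form above.) Let $q_a$ be the $(1-a)$-quantile of $F$. Even the infeasible test with critical value $q_a$ has leading size error $H(q_a)n^{-1/3}$.

**Remark 2.** Suppose that $X$ is uniform on an ellipsoid, $\psi_0$ is twice continuously differentiable with positive derivative, and $\epsilon$ is normal and independent of $X$. Then A1-A2 hold, and $b\neq0$ unless $\alpha_0$ is an eigenvector of $Var(X)$. In the simulation of OTX the covariates are standard normal. There $m\equiv0$, so the term that produces the bias is absent.

**Remark 3.** We change the bootstrap of OTX by freeing the resample size. Fix $\rho>0$ and let $N=\lceil\rho n\rceil$.

(1) Draw $N$ observations with replacement from the sample.

(2) For given $\beta$, refit the isotonic regression on the resample and compute its average score $M_N^*(\beta)$.

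(3) Form
$$\ell_N^*(\beta)=N\{M_N^*(\beta)-M_n(\beta)\}'\hat V(\beta)^{-1}\{M_N^*(\beta)-M_n(\beta)\}.$$

The level $a$ test rejects if $P^*\{\ell_N^*(\beta)\ge\ell(\beta_0)\}\le a$, where $P^*$ is probability given the data. OTX take $\rho=1$ and an estimator for $\beta$. We first take $\beta=\beta_0$, which requires no estimator.

**Theorem 2.** *Under Assumptions A1-A2, for every fixed $\rho>0$ and $\eta>0$,*

$$\sup_{x\geq0}\big|P^*\{\ell_N^*(\beta_0)\le x\}-F(x)+\kappa(\rho)^2n^{-1/3}H(x)\big|=O_p(n^{-1/2+\eta}).\tag{4}$$

*For each $a\in(0,1)$, the test rejects the true null with probability*

$$a+\{1-\kappa(\rho)^2\}H(q_a)\,n^{-1/3}+O(n^{-1/2+\eta}).\tag{5}$$

*The factor $1-\kappa(\rho)^2$ has the sign of $\rho-\rho_*$, where $\rho_*=0.22033\ldots$ is the real root of $9\rho^3+5\rho^2+3\rho=1$.*

**Remark 4.** The form of $\kappa$ has a simple reading. The bias of the score is proportional to the $2/3$ power of the noise variance. A resample carries both sampling and resampling noise, so its score has bias $b(1/n+1/N)^{2/3}$. Recentering subtracts $bn^{-2/3}$, and multiplication by $\sqrt N$ gives (1). If the exponent were $1$, as for smooth parametric statistics, the matching equation would return the ordinary choice $\rho=1$.

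To cover resampling at an estimator, we add two conditions.

**A3:** *For $\beta$ near $\beta_0$ there are laws $P_\beta$ of $(X,Y)$, with $P_{\beta_0}$ the true law, that satisfy A1-A2 with index $\mathbb S(\beta)$ and common constants. Their values of $(b,\Sigma,V)$ are within $C\|\beta-\beta_0\|$ of the true ones, and $\int(dP_{\beta_0}/dP_\beta)^2dP_\beta\le1+C\|\beta-\beta_0\|^2$.*

**A4:** *$\hat\beta$ takes values in a nonrandom set of at most $n^C$ points, and $\pi_n=P\{\|\hat\beta-\beta_0\|>C\sqrt{(\log n)/n}\}\to0$.*

A3 holds in the example of Remark 2, by moving the index and keeping everything else fixed. A4 holds for any $\sqrt n$-consistent estimator rounded to a grid of mesh $1/n$ in a bounded neighborhood of $\beta_0$.

**Theorem 3.** *Under Assumptions A1-A4, (4) holds with $\ell_N^*(\hat\beta)$ in place of $\ell_N^*(\beta_0)$. The corresponding test satisfies (5) with remainder $O(n^{-1/2+\eta}+\pi_n)$.*

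## 3. Illustration

Table 1 evaluates (1). Its last row is the leading size error of the bootstrap test relative to that of the infeasible test in Remark 1, when $b\ne0$. The entries are computed from the formula and are not simulation results.

TABLE 1. Share of the bias reproduced and relative size error

| $\rho$ | 1 | 1/2 | 1/4 | $\rho_*$ | 1/5 | 1/10 |
|---|---|---|---|---|---|---|
| $\kappa(\rho)$ | 0.587 | 0.764 | 0.962 | 1 | 1.029 | 1.248 |
| $1-\kappa(\rho)^2$ | 0.655 | 0.417 | 0.075 | 0 | −0.060 | −0.557 |

The bias matters most when the covariates vary little given the index. To describe this case, start from a law satisfying A1-A2, keep $Y$, and replace $X$ by

$$X^{(n)}=E[X|X'\alpha_0]+n^{-\gamma}\{X-E[X|X'\alpha_0]\}.\tag{6}$$

The index is unchanged. For $d=2$ and the design of Remark 2, this gives two nearly collinear regressors.

**Theorem 4.** *Suppose that the initial law satisfies A1-A2, $b\ne0$, and $V_0=E[\sigma^2(U)m(U)m(U)']$ is positive definite. Apply the level $a\in(0,1)$ test based on $\ell^*_N(\beta_0)$ to the design (6).*

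*(i) If $\rho=\rho_*$, the null rejection probability tends to $a$ for every $\gamma\in(0,1/3)$.*

*(ii) If $\gamma\in(1/6,1/3)$, it tends to one for every $\rho>\rho_*$, including $\rho=1$, and to zero for every $\rho<\rho_*$.*

In the designs of part (ii), $\rho_*$ is thus the only fixed fraction that gives the nominal level even at first order.

## Appendix A. Mathematical appendix

### A.1. Notation and preliminary bounds

Increasing affine changes of $Y$ do not affect the tests, so we take $(u_0,u_1)=(0,1)$. Isotonic regression on the index is isotonic regression on $U$, and $Y_i=U_i+\epsilon_i$. We use its convex minorant and min-max characterizations (Robertson, Wright and Dykstra, 1988, ch. 1).

Let $w_i$ be $n/N$ times the number of draws of observation $i$. Statements about $w$ cover two cases: these weights, with $s=1+1/\rho$, and $w_i\equiv1$, with $s=1$. Let $\hat\psi^w$ be the weighted isotonic fit, extended monotonically within its range. Put $e_i^w=\hat\psi^w(U_i)-U_i$, and write $e_i$ for unit weights. Probabilities refer to data and weights jointly, and $E^*$ integrates over the weights alone.

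An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(n^{-K})$ for every $K$. Following Erdős, Knowles and Yau (2013), write $A\prec a_n$, or $A=O_\prec(a_n)$, if $\|A\|\le n^\eta a_n$ w.o.p. for every $\eta>0$. For variables with polynomially bounded moments and $a_n\ge n^{-C}$, this says that every $L_p$ norm is $O(n^\eta a_n)$. Such bounds can therefore be multiplied, passed through conditional expectations, and integrated over a parameter in which they are uniform.

Throughout, $L=n^\eta$ with $\eta\in(0,1/100)$ arbitrary. Fixed powers of $L$ can be dropped from a final bound. All estimates are uniform over laws satisfying A1-A2 with common constants.

We use two published inequalities.

**(E)** (Boucheron, Bousquet, Lugosi and Massart, 2005, Theorem 2.) Let $\Psi$ be a function of independent variables, and let $\Psi^{(j)}$ be its value when the $j$-th is replaced by an independent copy. With $\mathcal V=\sum_j(\Psi-\Psi^{(j)})^2$, we have $\|\Psi-E\Psi\|_p\le C_p\|\mathcal V^{1/2}\|_p$ for $p\ge2$.

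**(S)** (Sakhanenko, 1985.) Independent centered variables $y_i$ can be constructed together with a Brownian motion so that
$$E\max_j\Big|\sum_{i\le j}y_i-\mathbb B\Big(\sum_{i\le j}Ey_i^2\Big)\Big|^4\le C\sum_iEy_i^4.$$

The weights sum to $n$, and the nonzero ones are bounded away from zero. Moment bounds, and (E) applied to the $N$ draws, give

$$\max_i(w_i+|\epsilon_i|)\prec1,\qquad \frac1n\sum_iw_i^2=s+O_\prec(n^{-1/2}).\tag{7}$$

Simultaneously for all intervals $I$, for $j\in\{1,2\}$ and $\phi\in\{1,\sigma^2\}$,

$$\sum_{U_i\in I}w_i\epsilon_i\prec\Big(\sum_{U_i\in I}w_i\Big)^{1/2},\tag{8}$$

$$\sum_iw_i^j\{(\phi1_I)(U_i)-E(\phi1_I)(U)\}\prec1+\{nP(U\in I)\}^{1/2}.\tag{9}$$

For (8), condition on the $U_i$ and $w$, and apply the Marcinkiewicz–Zygmund inequality to the at most $n^2$ distinct sums. For (9), condition on $w$ and apply Bernstein's inequality with endpoints on the grid of $1/n$-quantiles of $U$.

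### A.2. The bias under reweighting

**Lemma 1.** $\displaystyle D^w:=\frac1n\sum_iw_im(U_i)(\epsilon_i-e_i^w)=s^{2/3}n^{-2/3}b+O_\prec(n^{-5/6}).$

*Proof.* Let $R(u)=n^{-1}\sum_iw_i(\epsilon_i-e_i^w)1\{U_i\le u\}$. This is the gap between the cumulative sum diagram and its greatest convex minorant. Since $R(1)=0$,

$$D^w=-\int_0^1R(u)\,dm(u).$$

For fixed $u$, put

$$h=\{nf(u)\}^{-1/3},\qquad r=(nh)^{-1}=n^{-2/3}f(u)^{1/3},\qquad \Delta=h/\delta(u).$$

Then $cn^{-1/3}\le h\le\Delta$. With $I_i(t)=1\{U_i\le u+ht\}-1\{U_i\le u\}$, define

$$G(t)=h^2\sum_iw_iI_i(t),\qquad \mathcal N(t)=h\sum_iw_i\epsilon_iI_i(t),\qquad S(t)=\int_0^tv\,dG(v)+\mathcal N(t).$$

A convex minorant is the supremum of the affine minorants, so

$$R(u)/r=\inf_z\sup_t\{zG(t)-S(t)\}.\tag{10}$$

Let $\mathcal U=\{u:\Delta\le L^{-5}\}$.

*Step 1: localization.* Let $u\in\mathcal U$ and $\Lambda(t)=h^2\sum_iw_i^2\sigma^2(U_i)I_i(t)$. By A2, $f(u+ht)/f(u)$ and $\sigma^2(u+ht)$ vary by $O(L\Delta)$ over $|t|\le10L$. Uniformly on this range, (7), (9) and integration by parts give

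$$|G(t)-t|+|\Lambda(t)-s\sigma^2(u)t|\prec L^2\Delta,\qquad \int_0^tv\,dG(v)-\frac{t^2}2\prec L^3\Delta.\tag{11}$$

By (8), $\mathcal N(t)\prec|G(t)|^{1/2}$ simultaneously for all $t$. Hence, w.o.p., $|G(t)-t|\le1$ and $|S(t)-t^2/2|\le L$ on $|t|\le10L$.

For $t\ge10L$ we then have $G(4L)\le G(t)/2$, so $\int_0^tv\,dG(v)\ge2LG(t)$. Also $|\mathcal N(t)|\le LG(t)$ w.o.p. Thus $zG(t)-S(t)\le0$ whenever $|z|\le L$. The same holds for $t\le-10L$, while $t=0$ gives the value zero.

It follows that the supremum in (10) is at most $L$ at $z=0$. For $|z|>L$, taking $t=\pm L$ shows that it is at least $L(L-1)-L^2/2-L>L$. Therefore, w.o.p.,

$$R(u)/r=\Phi(G,S):=\inf_{|z|\le L}\ \sup_{|t|\le10L}\{zG(t)-S(t)\}.$$

The same argument shows that $\zeta_\tau=\Phi(t,\,t^2/2+\tau\mathbb B)$ w.o.p., uniformly for bounded $\tau$.

*Step 2: the mean.* Condition on $\mathcal H=\sigma(U_1,\dots,U_n,w)$. On $|t|\le10L$, the fourth moments of the summands of $\mathcal N$ add up to $O_\prec(Lh^2)$. Applying (S) on each side of zero couples $\mathcal N$ with $\mathbb B\circ\Lambda$, with expected uniform error $O_\prec(L^{1/4}h^{1/2})$. By (11) and the Brownian modulus of continuity, replacing $\Lambda(t)$ by $s\sigma^2(u)t$ costs $O_\prec(L\Delta^{1/2})$.

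In the uniform norm, $\Phi$ is $L$-Lipschitz in $G$ and $1$-Lipschitz in $S$. Hence, uniformly on $\mathcal U$,

$$E[\Phi(G,S)|\mathcal H]=c_0\{s\sigma^2(u)\}^{2/3}+O_\prec(L^3\Delta^{1/2}).$$

Now

$$\int_0^1r\Delta^{1/2}du=n^{-5/6}\int_0^1f^{1/6}\delta^{-1/2}du=O(n^{-5/6}),$$

and $r\le L^{5/2}r\Delta^{1/2}$ outside $\mathcal U$. So $\Xi=-\int_{\mathcal U}r\,\Phi(G,S)\,dm$ satisfies

$$E[\Xi|\mathcal H]=s^{2/3}n^{-2/3}b+O_\prec(L^3n^{-5/6}).$$

*Step 3: the fluctuation.* Replacing $\epsilon_i$ by a conditionally independent copy $\tilde\epsilon_i$ changes $r\Phi(G,S)$ by at most $w_i|\epsilon_i-\tilde\epsilon_i|/n$. It does so only for $u$ with $|u-U_i|\le10Lh(u)$. For such $u\in\mathcal U$, $h(u)$ and $h(U_i)$ are comparable. These $u$ therefore form a set of length at most $CL\min\{h(U_i),1\}$.

Since $Eh(U)^2=n^{-2/3}\int f^{1/3}$, Bernstein's inequality gives $\sum_i\min\{h(U_i),1\}^2\prec n^{1/3}$. Applying (E) given $\mathcal H$, with $\mathcal V\prec L^2n^{-5/3}$, yields

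$$\Xi-E[\Xi|\mathcal H]\prec Ln^{-5/6}.$$

*Step 4: the boundary.* For $y>0$ let $Q_y=\sum_iw_i1\{|U_i-u|\le y\}$. Taking $z=0$ in (10) and using (8), we have w.o.p.

$$0\le nR(u)\le\sup_{q\ge0}\{L\sqrt q-y(q-Q_y)\}=yQ_y+L^2/(4y).$$

The choice $y=n^{-1/3}$ and (9) give $nR(u)\prec L^2n^{1/3}$. If $u\notin\mathcal U$, then $nf(u)\delta^3<L^{15}$. The choice $y=\delta/2$, for which $Q_y\prec1+nf(u)\delta$, then gives $nR(u)\prec L^{15}/\delta$. Integrating the smaller bound yields $\int_{\mathcal U^c}R\,du\prec L^{15}/n$.

Since $m$ is Lipschitz, the four steps prove the lemma. ∎

### A.3. Decomposition of the scores

Let $T=\sqrt nM_n(\beta_0)$, $T^*=\sqrt N\{M_N^*(\beta_0)-M_n(\beta_0)\}$ and $\kappa=\kappa(\rho)$. Then

$$T=\nu+\sum_i\theta_i\xi_i,\qquad T^*=\nu^*+\sum_i\theta_i^*\xi_i,\tag{12}$$

where $\nu=\sqrt nD^1$, $\nu^*=\sqrt N(D^w-D^1)$, $\theta_i=n^{-1/2}(\epsilon_i-e_i)$, and $\theta_i^*=\theta_i^0+\theta_i^1$ with

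$$\theta_i^0=\frac{\sqrt N}n(w_i-1)\epsilon_i,\qquad \theta_i^1=\frac{\sqrt N}n(e_i-w_ie_i^w).$$

Let $\mathcal G=\sigma\{(U_i,Y_i):i\le n\}$. All coefficients in (12) are functions of $(\mathcal G,w)$. By A1, given $(\mathcal G,w)$ the $\xi_i$ are independent, bounded and centered, with variances $\Omega_i=Var(\xi_i|U_i)$. Write $\|y\|_V=(y'V^{-1}y)^{1/2}$.

**Lemma 2.**

*(a) $\nu=n^{-1/6}b+O_\prec(n^{-1/3})$ and $\nu^*=\kappa n^{-1/6}b+O_\prec(n^{-1/3})$.*

*(b) $\max_i(|\theta_i|+|\theta_i^*|)\prec n^{-1/2}$ and $n^{-1}\sum_ie_i^2+\sum_i(\theta_i^1)^2\prec n^{-2/3}$.*

*(c) Both $\sum_i\theta_i^2\Omega_i$ and $\sum_i\theta_i^{*2}\Omega_i$ equal $\Sigma+O_\prec(n^{-1/2})$. If $\tilde\theta^*$ comes from an independent resample, then $\sum_i(\theta_i^*-\tilde\theta_i^*)^2\Omega_i=2\Sigma+O_\prec(n^{-1/3})$.*

*(d) $\ell(\beta_0)^{1/2}=\|T\|_V\{1+O_\prec(n^{-1/2})\}$, the same holds for $\ell_N^*(\beta_0)$ and $T^*$, and $\|T\|+\|T^*\|\prec1$.*

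*Proof.* Part (a) follows from Lemma 1.

(b) The first bound follows from (7) and $|\hat\psi^w|\le\max_i|Y_i|$. For the second we use a standard blocking argument (see Zhang, 2002). Divide $(0,1)$ into $\lceil n^{1/3}\rceil$ equal cells. For $w_i>0$, let $Q_i^+$ and $Q_i^-$ be the total weights to the right and left of $U_i$ within its cell, both including $w_i$. The min-max formula and (8) give

$$|e_i^w|\prec n^{-1/3}+(Q_i^+)^{-1/2}+(Q_i^-)^{-1/2}.$$

In each cell, $\sum w_i/Q_i^\pm\le C\log n$. Hence $\sum_iw_i(e_i^w)^2\prec n^{1/3}$, which with (7) proves (b).

(c) Conditioning on $w$ and using (7) gives $\sum_i(\theta_i^0)^2\Omega_i=\Sigma+O_\prec(n^{-1/2})$. The squares of $\theta_i^1$ are covered by (b).

For the cross term, order the observations by $U_i$. For $j=0,1$, the partial sums of $(w_i-1)w_i^j\epsilon_i\Omega_i$ are uniformly $O_\prec(n^{1/2})$, as in (8). The sequences $e_i$ and $e_i^w$ have maximum and total variation $O_\prec(1)$. Summation by parts gives $\sum_i\theta_i^0\theta_i^1\Omega_i\prec n^{-1/2}$. The argument for $\theta_i$ is the same.

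For two resamples, (b) and the Cauchy–Schwarz inequality reduce the claim to $\theta^0$. It then follows from (7) and $\sum_i(w_i-1)(\tilde w_i-1)\prec n^{1/2}$. The latter holds because, given $w$, this is a centered sum over $N$ independent draws.

(d) Hoeffding's inequality given $(\mathcal G,w)$ yields $\|T\|+\|T^*\|\prec1$. The argument for (c), with $W_iW_i'$ in place of $\Omega_i$, gives $\hat V=V+O_\prec(n^{-1/2})$. This settles $\ell_N^*$.

Let $q=M_n'\hat V^{-1}M_n$. On the set $\lambda'\hat V\lambda\le9q$ we have $\max_i|\lambda'\hat g_i|\prec n^{-1/2}$, so

$$2\sum_i\log(1+\lambda'\hat g_i)=n(2\lambda'M_n-\lambda'\hat V\lambda)+nq\,O_\prec(n^{-1/2}).$$

The quadratic has maximum $nq$ and is at most $-3nq$ on the boundary of the set. By concavity, $\ell(\beta_0)=nq\{1+O_\prec(n^{-1/2})\}$. ∎

### A.4. Characteristic functions

The remainders in Lemma 2(a) are as large as the effect we want to compute. They are harmless because the acceptance regions are symmetric, so only the real parts of the characteristic functions enter. Put

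$$\varphi_\kappa(t)=\cos(\kappa n^{-1/6}t'b)\,e^{-t'\Sigma t/2}.$$

**Lemma 3.** *The differences $E\cos(t'T)-\varphi_1(t)$ and $E^*\cos(t'T^*)-\varphi_\kappa(t)$ are $O_\prec(L^4n^{-1/2})$ uniformly on $\|t\|\le L$. For every $K$, they are $O_\prec(n^{-K})$ uniformly on $L\le\|t\|\le\sqrt n/L$.*

*Proof. High frequencies.* A variable $y$ with $|y|\le1/2$ satisfies $|Ee^{\mathrm iy}|\le e^{-Var(y)/4}$. By Lemma 2(b,c), w.o.p. we therefore have $|E[e^{\mathrm it'T}|\mathcal G]|\le e^{-c\|t\|^2}$.

For the bootstrap we use two independent resamples, as in Hoeffding (1952):

$$E|E^*e^{\mathrm it'T^*}|^2=Ee^{\mathrm it'(T^*-\tilde T^*)}.$$

Conditioning on $\mathcal G$ and both weight vectors, and using the last part of Lemma 2(c), bounds this by $O(n^{-K})$ for every $K$. The function $\varphi_\kappa$ is negligible on this range as well.

*Low frequencies.* Expand the logarithm of each conditional characteristic function to second order. Lemma 2(b,c) gives

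$$E[e^{\mathrm it'T^*}|\mathcal G,w]=e^{\mathrm it'\nu^*-t'\Sigma t/2}+O_\prec(L^3n^{-1/2}).$$

Since $|\cos x-\cos y|\le|x-y|\max(|x|,|y|)$, Lemma 2(a) implies

$$E[\cos t'T^*|\mathcal G,w]=\varphi_\kappa(t)+O_\prec(L^3n^{-1/2}),\qquad E[\sin t'T^*|\mathcal G,w]\prec L^3n^{-1/6}.\tag{13}$$

The same calculation proves the claim for $T$. It remains to show that $E^*\cos(t'T^*)$ concentrates around its mean given $\mathcal G$.

Let $g$ be a function of $(\mathcal G,w)$, let $\chi$ be sine or cosine, and let $\dot\chi$ be its derivative. Given $\mathcal G$, the variable $\Psi=E^*[g\,\chi(t'T^*)]$ is a function of the independent $\xi_j$. By Taylor's formula, its quantity $\mathcal V$ in (E) satisfies

$$\mathcal V\le CL^2\sum_{l=0,1}\sum_j\{E^*[\theta_j^l\,g\,\dot\chi(t'T^*)]\}^2+CL^4E^*[g^2]\sum_jE^*\theta_j^{*4}.\tag{14}$$

The covariance matrix of $w$ is at most $n/N$ times the identity. Bessel's inequality and the Cauchy–Schwarz inequality therefore give, for any $A$,

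$$\sum_j(E^*[\theta_j^0A])^2\le\frac{\max_j\epsilon_j^2}n\,E^*A^2,\qquad \sum_j(E^*[\theta_j^1A])^2\le E^*\Big[\sum_j(\theta_j^1)^2\Big]E^*A^2.\tag{15}$$

We apply (14) twice.

First take $g=\theta_i^1$ and $\chi=\sin$, and call the resulting variable $v_i$. By (14), (15) and Lemma 2(b),

$$\mathcal V\le\Gamma_1^2E^*(\theta_i^1)^2,\qquad \Gamma_1\prec L^2n^{-1/3}.$$

By (13) and the Cauchy–Schwarz inequality,

$$E[v_i|\mathcal G]^2\le\Gamma_2^2E^*(\theta_i^1)^2,\qquad \Gamma_2\prec L^3n^{-1/6}.$$

Here $\Gamma_1$ and $\Gamma_2$ are $\mathcal G$-measurable and do not depend on $i$. By (E) and Minkowski's inequality, each conditional $L_p$ norm of $\sum_iv_i^2$ is at most $C_p(\Gamma_1+\Gamma_2)^2E^*\sum_i(\theta_i^1)^2$. Thus

$$\sum_iv_i^2\prec L^6/n.$$

Next take $g=1$ and $\chi=\cos$. The sum with $l=1$ in (14) is now exactly $\sum_iv_i^2$. The sum with $l=0$ and the sum $\sum_jE^*\theta_j^{*4}$ are $O_\prec(1/n)$. Hence $\mathcal V\prec L^8/n$, and (E) together with (13) finishes the proof. ∎

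### A.5. Proof of Theorems 1 and 2

Let $\mathcal K$ be an independent symmetric random vector with all moments finite, whose characteristic function vanishes outside the unit ball. For $x\le L$, the Fourier transform of the indicator of $\{\|y\|_V\le x\}$ is real, even and bounded by $CL^{d-1}$. Fourier inversion gives

$$\sup_{x\le L}\Big|P^*\{\|T^*+Ln^{-1/2}\mathcal K\|_V\le x\}-P\{\|Z+\kappa n^{-1/6}b+Ln^{-1/2}\mathcal K\|_V\le x\}\Big|$$

$$\le CL^{d-1}\int_{\|t\|\le\sqrt n/L}|E^*\cos(t'T^*)-\varphi_\kappa(t)|\,dt\prec L^{2d+2}n^{-1/2},$$

by Lemma 3.

The density of $\|Z+\kappa n^{-1/6}b\|_V$ is bounded uniformly in $n$, and $\|\mathcal K\|\le L$ w.o.p. Removing $\mathcal K$ therefore costs $O(L^2n^{-1/2})$. Monotonicity and the Gaussian tail handle $x>L$. Lemma 2(d) lets us replace $\|T^*\|_V$ by $\ell_N^*(\beta_0)^{1/2}$, because an event that fails with joint probability $O(n^{-K})$ for all $K$ fails with $P^*$-probability $O_\prec(n^{-K})$.

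Let $F_{n,\kappa}$ be the distribution function of $\|Z+\kappa n^{-1/6}b\|_V^2$. The argument above, and the same argument for $T$, give

$$\sup_x|P^*\{\ell_N^*(\beta_0)\le x\}-F_{n,\kappa}(x)|\prec n^{-1/2},\qquad \sup_x|P\{\ell(\beta_0)\le x\}-F_{n,1}(x)|\prec n^{-1/2}.\tag{16}$$

The law $F_{n,\kappa}$ is that of $\sum_j\lambda_j\chi^2_{1+2J_j}$, where the chi-squared variables are independent given the $J_j$. The $J_j$ are independent Poisson variables with means $\kappa^2n^{-1/3}(o_j'\Sigma^{-1/2}b)^2/2$. Separating the events $\sum_jJ_j=0$ and $\sum_jJ_j=1$ gives, uniformly in $x$,

$$F_{n,\kappa}(x)=F(x)-\kappa^2n^{-1/3}H(x)+O(n^{-2/3}).\tag{17}$$

This proves Theorem 1 and (4).

By (16), the bootstrap $p$-value is $1-F_{n,\kappa}(\ell(\beta_0))+O_\prec(n^{-1/2})$. Up to a negligible event, the rejection event thus lies between the events $\{\ell(\beta_0)\ge x_n^\pm\}$, where $F_{n,\kappa}(x_n^\pm)=1-a\pm Ln^{-1/2}$. By (16) and (17), these have probability

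$$a+(1-\kappa^2)n^{-1/3}H(x_n^\pm)+O(Ln^{-1/2}).$$

Since $F$ has a positive continuous density at $q_a$, we have $x_n^\pm=q_a+O(n^{-1/3})$. Also $H$ is Lipschitz near $q_a$. This proves (5).

Finally, put $\tau=\rho^{-1/2}$. The sign of $\kappa-1$ is that of

$$(1+\tau^2)^2-(1+\tau)^3=\tau(\tau^3-\tau^2-\tau-3).$$

Multiplying the last factor by the positive number $\tau^3+\tau^2-\tau+3$ gives $\tau^6(1-3\rho-5\rho^2-9\rho^3)$. The cubic in $\rho$ is strictly decreasing, and the claim follows. ∎

### A.6. Proof of Theorem 3

Fix a nonrandom $\beta$ with $\|\beta-\beta_0\|\le C\sqrt{(\log n)/n}$. Let $F^\beta_{n,\kappa}$ be $F_{n,\kappa}$ computed under $P_\beta$. Let $\mathcal E_\beta$ be the event that

$$\sup_x|P^*\{\ell_N^*(\beta)\le x\}-F^\beta_{n,\kappa}(x)|>Ln^{-1/2}.$$

By (16) applied under $P_\beta$, we have $P_\beta^n(\mathcal E_\beta)=O(n^{-K})$ for every $K$, uniformly in $\beta$. By A3 and the Cauchy–Schwarz inequality,

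$$P_{\beta_0}^n(\mathcal E_\beta)^2\le P_\beta^n(\mathcal E_\beta)\,(1+C\|\beta-\beta_0\|^2)^n\le n^{C'}P_\beta^n(\mathcal E_\beta).$$

So w.o.p. none of these events occurs at any of the polynomially many possible values of $\hat\beta$ in the ball.

A3 also gives $\sup_x|F^\beta_{n,\kappa}(x)-F_{n,\kappa}(x)|=O(\|\beta-\beta_0\|)$. Indeed, the two normal laws are this close in total variation, and the two norms differ by a factor $1+O(\|\beta-\beta_0\|)$.

Outside an event of probability $\pi_n+O(n^{-K})$, the bootstrap distribution of $\ell_N^*(\hat\beta)$ is therefore uniformly within $CLn^{-1/2}$ of $F_{n,\kappa}$. The rest of Section A.5 applies unchanged. ∎

### A.7. Proof of Theorem 4

The design (6) replaces $\xi_i$ by $n^{-\gamma}\xi_i$ in (12) and leaves all coefficients unchanged. Let $\mu_n=n^{\gamma-1/6}$. Lemma 2(a,b) and Hoeffding's inequality give

$$n^\gamma T=\mu_nb+Z_n+O_\prec(n^{\gamma-1/3}),\qquad n^\gamma T^*=\kappa\mu_nb+Z_n^*+O_\prec(n^{\gamma-1/3}),$$

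where $Z_n=n^{-1/2}\sum_i\epsilon_i\xi_i$ and $Z_n^*=\sum_i\theta_i^0\xi_i$ is its centered bootstrap version. By the ordinary and bootstrap central limit theorems, both converge in law to $Z$, the second conditionally on the data. The proof of Lemma 2(d) applies with $V_n=V_0+n^{-2\gamma}\Sigma$ in place of $V$.

Suppose $\gamma\le1/6$ and $\kappa=1$. Then $n^\gamma\ell(\beta_0)^{1/2}$ and its bootstrap counterpart have the same continuous limit law, that of $\|Z+(\lim\mu_n)b\|_{V_0}$.

Suppose $1/6<\gamma<1/3$. Then $\mu_n\to\infty$, and linearizing the norm shows that

$$n^\gamma\ell(\beta_0)^{1/2}-\mu_n\|b\|_{V_n}\qquad\text{and}\qquad n^\gamma\ell_N^*(\beta_0)^{1/2}-\kappa\mu_n\|b\|_{V_n}$$

both converge in law to the nondegenerate normal variable $b'V_0^{-1}Z/\|b\|_{V_0}$, the second conditionally. The centerings agree if $\kappa=1$. Otherwise their difference diverges with the sign of $1-\kappa$. Both parts follow from the last assertion of Theorem 2. ∎
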